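# Self-Normalized Power Homotopy for Non-convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study power homotopy for $\max_{w\in\mathbb R^d}\mathbb E_{x\sim\mathcal D}[f_w(x)]$. Xu proved that Prog-PowerHP approaches a neighborhood of the global maximizer and reduces the squared gradient of its surrogate to $\varepsilon$ in nearly $O(d^2\varepsilon^{-2})$ iterations. That result assumes smoothness, bounded iterates, and alignment of the average and best-case fitness. We divide the learning rate by the running sum of the sampled weights. The complexity then falls to $O(\varepsilon^{-1}\log\varepsilon^{-1})$ in expectation and to $O(\varepsilon^{-1})$ at fixed confidence, and the latter is optimal among all sample-based methods. With a zeroth-order estimator, these iteration counts depend on neither the dimension nor the power. Smoothness is not needed, boundedness is proved, and averaging data inside the exponent removes the need for alignment. If the power grows without bound, the iterates converge to the maximizer itself. We also find the exact worst-case exponent of the original learning rates, the best of which gives $\varepsilon^{-3/2}$.

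## 1 Introduction

We consider the non-convex problem
$$\max_{w\in\mathbb R^d}G(w):=\mathbb E_{x\sim\mathcal D}[f_w(x)],\tag{1}$$
where $\mathcal D$ is accessed by sampling and $G$ has a unique global maximizer $w^*$. Progressive Power Homotopy (Prog-PowerHP, [14]) runs stochastic gradient ascent on a Gaussian smoothing $F_{N,\sigma}$ of $\mathbb E_x[e^{Nf_w(x)}]$. It raises the power $N$ and lowers the smoothing scale $\sigma$ as it proceeds.

The main result of [14], its Corollary 3, gives convergence to a prescribed neighborhood of $w^*$ when the total power increment is large. With learning rate $t^{-(1/2+\gamma)}$, $0<\gamma<1/2$, the expected squared gradient of the surrogate reaches $\varepsilon$ after $O((d/\varepsilon)^{2/(1-2\gamma)})$ iterations.

Two hypotheses of this result are restrictive. The first is *alignment*: $w^*$ must also maximize $\Psi(w):=\operatorname{ess\,sup}_x f_w(x)$. The second is that the random iterates remain in a fixed bounded set. In addition, the rate comes from a general non-convex argument, which does not use the shape of the surrogate at large power.

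We use that shape to design Self-Normalized Power Homotopy (SN-PowerHP). It keeps the single loop and the form of the homotopy schedule. It changes the learning rate and, when alignment fails, averages a block of data before exponentiating.

**Contribution.** Our main result is Corollary 1, which compares with [14] as follows.

| | [14, Corollary 3] | Corollary 1 |
|---|---|---|
| Iterations for $\min_t\mathbb E\Vert\nabla F\Vert^2\le\varepsilon$ | $O((d/\varepsilon)^{2/(1-2\gamma)})$ | $O(\varepsilon^{-1}\log\varepsilon^{-1})$ |
| Lipschitz gradient | assumed | not needed |
| $w^*$ is a well-separated maximizer of | $\Psi$ | $G$ or $\Psi$ |
| Bounded iterates | assumed | proved, with probability $1-p$ |
| Convergence of | a selected iterate | the whole sequence |
| Power threshold | shown to exist | explicit |

At fixed confidence the logarithm disappears, and Theorem 4 gives a matching lower bound. Theorem 3 replaces the neighborhood by $w^*$ itself. Theorem 5 gives the sharp rate of the unmodified algorithm.

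**Related Work.** For deterministic objectives, GS-PowerOpt [13] has complexity nearly $O(d^4\varepsilon^{-2})$. Jang et al. [8] obtain nearly $O(d^2\varepsilon^{-2})$ for more general kernels and transforms. For general smooth stochastic problems, the optimal complexity under our criterion is $\varepsilon^{-2}$, or $\varepsilon^{-3/2}$ under mean-squared smoothness [1, 6]. Our rate therefore has to use the structure of the surrogate.

The closest landscape results concern $-\log F_{N,\sigma}$ for deterministic objectives. Yi et al. [15] prove strong convexity on a ball, non-asymptotic convergence, and exact convergence under annealing. They assume local strong convexity of the objective and a sub-Gaussian Gibbs measure. Naldi et al. [10] obtain convexity from the covariance identity that we use in (5). Their almost-sure convergence theorem assumes growing batches and a bounded trajectory. We allow a noisy, non-smooth objective and a single Gaussian draw per iteration.

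Several of our tools have precedents. Learning rates inverse to accumulated curvature appear in [3]. Normalization by accumulated weights is familiar from online EM [4] and importance-sampling optimization [5]. Our threshold estimate is a quantitative Laplace principle in the spirit of [7, 14]. Block averaging uses the fact that a weakly tilted loss is close to the mean loss [9].

## 2 SN-PowerHP: The Proposed Method

### 2.1 Motivations

For a block $X=(x_1,\dots,x_J)\sim\mathcal D^J$, let $\bar f_w(X)=J^{-1}\sum_j f_w(x_j)$, and define
$$G_N(w):=\mathbb E_X[e^{N\bar f_w(X)}],\qquad F_{N,\sigma}(\mu):=\mathbb E_{w\sim\mathcal N(\mu,\sigma^2I_d)}[G_N(w)].\tag{2}$$
For $J=1$ this is the surrogate of [14]. In that case $N^{-1}\log G_N\to\Psi$, which is why alignment is needed. For example, take $f_w(x)=x/2-|w-x|$ with $x\sim\mathrm{Bernoulli}(1/3)$. Then $G$ is maximized at $0$ and $\Psi$ at $1$. With blocks, each sample is tilted only by $N/J$.

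The learning rate is motivated by a second observation. At large power, both the restoring force of the surrogate and the second moment of its gradient estimator scale with $F_{N,\sigma}(\mu)$. This factor is unknown and may be tiny, but the sampled weights estimate it without bias.

### 2.2 Gradients for Maximizing (2)

At step $t$, draw $K\ge1$ pairs $(w_k,X_k)$, each with conditional law $\mathcal N(\mu_{t-1},\sigma_t^2I_d)\otimes\mathcal D^J$ given the past. The pairs may depend on one another, so the sampling grid of [14] is included. Put
$$W_k=e^{N_t\bar f_{w_k}(X_k)},\qquad \hat F_t=\frac1K\sum_kW_k,\qquad \hat\nabla F_t=\frac1K\sum_kW_kg_k.\tag{3}$$
The *first-order* estimator, used in [14], takes $g_k=N_t\nabla_w\bar f_{w_k}(X_k)$. The *zeroth-order* estimator takes $g_k=(w_k-\mu_{t-1})/\sigma_t^2$. We analyze both.

### 2.3 Our Algorithm

**Algorithm 1 (SN-PowerHP).** The inputs are $\mu_0$, positive numbers $N_0,\Delta,b,\sigma_0,S_0$, a decay factor $\beta\in(0,1)$, weights $\{\phi_t\}$, and sizes $J,K$. For $t=1,2,\dots$, use (3) to update
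$$\begin{aligned}&N_t=N_{t-1}+\phi_t\Delta,\qquad \sigma_t=b+\sigma_0\beta^t,\qquad \alpha_t=8\sigma_t^2/S_{t-1},\\&\mu_t=\mu_{t-1}+\alpha_t\hat\nabla F_t,\qquad S_t=S_{t-1}+\hat F_t.\end{aligned}\tag{4}$$
No projection is performed.

## 3 Convergence Analysis

Section 3.1 proves the rates whenever the surrogate satisfies a localization property. Section 3.2 proves this property above an explicit power threshold, and Corollary 1 combines the two parts. The remaining proofs are in the Appendix.

Write $\bar N=N_0+\Delta$, $\bar\sigma=b+\sigma_0$, $F_t=F_{N_t,\sigma_t}$ and $F_\infty=F_{\bar N,b}$. Fix
$$0<\delta\le b/2,\qquad R\ge\max\{\bar\sigma,\,2\|\mu_0-w^*\|\}.$$
Let $\mathcal B$ be the closed ball $B(w^*,R)$, and let $\tau=\inf\{t:\mu_t\notin\mathcal B\}$. The letter $C$ denotes universal constants.

### 3.1 Convergence to a Stationary Point of $F_\infty$

**Assumption 1.** The weights satisfy $\phi_t>0$, $\sum_t\phi_t=1$ and $\sum_tt\phi_t<\infty$.

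**Assumption 2.** The fitness $f$ is jointly measurable, $L$-Lipschitz in $w$ for every $x$, and bounded above by $M_f$. The function $G$ is finite.

The condition $\sum_t t\phi_t<\infty$ is not in [14], but it restricts only the user's schedule. For instance, $\phi_t=2^{-t}$ is allowed.

We take $M_f=0$ from now on. If $M_f>0$, we run the method on $f-M_f$. Squared-gradient bounds for the unshifted surrogate then gain a factor of at most $e^{2\bar NM_f}$, and factors of this kind also occur in [14].

Let $\pi_\mu$ be the probability density proportional to $G_N(w)e^{-\|w-\mu\|^2/(2\sigma^2)}$, and let $m(\mu)$ be its mean. Since $0<G_N\le1$, we may differentiate under the integral to get
$$\nabla F_{N,\sigma}(\mu)=F_{N,\sigma}(\mu)\,\frac{m(\mu)-\mu}{\sigma^2},\qquad \nabla m(\mu)=\frac{\operatorname{Cov}(\pi_\mu)}{\sigma^2}.\tag{5}$$
We write $D=\|w-w^*\|$ throughout.

**Definition 1.** For $\sigma\in[b,\bar\sigma]$, the surrogate $F_{N,\sigma}$ is *$\delta$-localized* if
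$$\mathbb E_{\pi_\mu}\big[e^{D/\sigma}\mathbf 1\{D\ge\delta/2\}\big]\le\frac{\delta^2}{4\sigma^2}\qquad\text{for all }\mu\in\mathcal B.\tag{6}$$

**Lemma 1.** Let $F_{N,\sigma}$ be $\delta$-localized. Then $\mathbb E_{\pi_\mu}D^2\le\delta^2$ and $\mathbb E_{\pi_\mu}e^{D/\sigma}\le2$ for $\mu\in\mathcal B$. The surrogate has exactly one stationary point $\mu^\circ$ in $\mathcal B$, and $\|\mu^\circ-w^*\|\le\delta$. For each $\mu\in\mathcal B$ there is a symmetric matrix $A_\mu$ with
$$m(\mu)-\mu=-A_\mu(\mu-\mu^\circ),\qquad \tfrac34I\preceq A_\mu\preceq I.$$

Set $U=2R$ for the zeroth-order estimator and $U=\max\{2R,\bar\sigma^2\bar NL\}$ for the first-order estimator. Let $v_t=\sigma_t^2\hat\nabla F_t$. Denote by $m_t$ and $m_\infty$ the mean maps of $F_t$ and $F_\infty$, and by $\mathbb E_t$ the expectation given the first $t-1$ steps.

**Lemma 2.** Under Assumption 2, $\mathbb E_t\hat F_t=F_t(\mu_{t-1})$ and $\mathbb E_t\hat\nabla F_t=\nabla F_t(\mu_{t-1})$. If $F_t$ is $\delta$-localized and $\mu_{t-1}\in\mathcal B$, then
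$$\mathbb E_t\|v_t\|^n\le3\,n!\,U^nF_t(\mu_{t-1})\qquad\text{for all integers }n\ge1.$$

**Lemma 3.** Under Assumptions 1 and 2, if $F_t$ and $F_\infty$ are $\delta$-localized, then for $\mu\in\mathcal B$,
$$F_t(\mu)\,\|m_t(\mu)-m_\infty(\mu)\|^2\le\zeta_t:=b^2\sum_{s>t}\phi_s+\frac{4R^2\sigma_0\beta^t}{b}.$$

The total cost of moving the surrogate is thus $Z:=\sum_{t\ge1}\zeta_t<\infty$, which involves neither $d$ nor $\Delta$.

Let $F_{\min}=\inf_{t\ge1,\,\mu\in\mathcal B}F_t(\mu)$. This number is positive, because Jensen's inequality gives
$$F_t(\mu)\ge\exp\big(-N_t\,[\,|G(w^*)|+L(R+\bar\sigma\sqrt d)\,]\big),\qquad\mu\in\mathcal B.\tag{7}$$

**Theorem 1.** Suppose Assumptions 1 and 2 hold and $F_t$ is $\delta$-localized for all $1\le t\le\infty$. Let $\mu^*$ be the stationary point of $F_\infty$ in $\mathcal B$. For $p\in(0,1/2]$, set
$$S_0=2\cdot10^6\,(U/R)^2\log(1/p),\qquad Q=U^2\log(1/p)+Z.$$
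Then Algorithm 1 has the following properties.

(a) $\mathbb P(\tau<\infty)\le p$, and $\mu_t\to\mu^*$ almost surely on $\{\tau=\infty\}$.

(b) For every $T\ge1$,
$$\sum_{t=1}^T\mathbb E\|\nabla F_t(\mu_{t-1})\|^2\le\frac{C\,[Q+U^2\log(1+T)]}{b^4}+\frac{pT}{b^2},$$
$$\mathbb E\sum_{t=1}^{T\wedge\tau}\|\nabla F_t(\mu_{t-1})\|\le\frac{C\sqrt{QT}}{b^2}.$$

(c) For $s\ge S_0$, the observable stopping time $\nu_s=\inf\{t\ge0:S_t\ge s\}$ satisfies
$$\mathbb E[\nu_s\wedge\tau]\le\frac{s}{F_{\min}},\qquad\mathbb E\big[\|\mu_{\nu_s}-\mu^*\|^2\,\mathbf 1\{\tau=\infty\}\big]\le\frac{CQ}{s}.$$

We have not optimized the numerical constants.

### 3.2 Convergence to the Global Optimum

**Assumption 3.** For $H=G$ (the *mean case*) or for $H=\Psi$ (the *aligned case*),
$$\sup_{\|w-w^*\|\ge r}H(w)<H(w^*)\qquad\text{for every }r>0.$$

The aligned case consists of parts (1) and (2) of [14, Assumption 4], so every problem covered there is covered here. The mean case places no condition on $\Psi$. For a deterministic objective the two cases coincide.

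Let $\eta=H(w^*)-\sup_{D\ge\delta/2}H(w)>0$. We need one further constant in each case.

- In the aligned case, let $c_*=\mathbb P(f_{w^*}(x)\ge\Psi(w^*)-\eta/4)>0$.
- In the mean case, let $c_*=1$ and choose $\theta_\delta>0$ such that $\mathbb Ee^{\theta f_{w^*}(x)}\le e^{\theta(G(w^*)+\eta/4)}$ for $0<\theta\le\theta_\delta$. This is possible because $(\mathbb Ee^{\theta f_{w^*}(x)}-1)/\theta\to G(w^*)$ as $\theta\downarrow0$, by dominated convergence.

Define
$$N_\delta=\frac4\eta\left[d\log\frac{11\sqrt d\,L\bar\sigma}{\eta}+\frac{5R^2}{b^2}+\log\frac{4\bar\sigma^2}{c_*\delta^2}\right].$$
We call $(N,J)$ *$\delta$-admissible* if $N\ge N_\delta$ and
$$J=1\ \ \text{(aligned case)},\qquad J\ge\max\{8N^2L^2\bar\sigma^2,\,2N/\theta_\delta\}\ \ \text{(mean case)}.$$

**Theorem 2.** Under Assumptions 2 and 3, if $(N,J)$ is $\delta$-admissible, then $F_{N,\sigma}$ is $\delta$-localized for every $\sigma\in[b,\bar\sigma]$.

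We can now state the main result.

**Corollary 1.** Suppose Assumptions 1–3 hold. Take $\Delta\ge N_\delta/\phi_1$, choose $J$ so that $(\bar N,J)$ is $\delta$-admissible, and set $S_0$ as in Theorem 1. Then the following hold for Algorithm 1, for any $K\ge1$ and $T\ge2$.

(i) With probability at least $1-p$, all iterates lie in $\mathcal B$ and converge to the point $\mu^*$, which satisfies $\|\mu^*-w^*\|\le\delta$.

(ii) If $p=1/T$, then
$$\min_{T/2<t\le T}\mathbb E\|\nabla F_t(\mu_{t-1})\|^2\le\frac{C\,(U^2\log T+Z)}{b^4\,T}.$$

(iii) If $p=1/20$ and $t$ is an independent uniform integer in $(T/2,T]$, then with probability at least $0.9$,
$$\mu_{t-1}\in\mathcal B\qquad\text{and}\qquad\|\nabla F_t(\mu_{t-1})\|^2\le\frac{C\,(U^2+Z)}{b^4\,T}.$$

(iv) Let $p=1/20$, $0<\varepsilon\le R^2$ and $s=C(U^2+Z)/\varepsilon$ with $C$ large enough. With probability at least $0.85$,
$$\nu_s\le20s/F_{\min}\qquad\text{and}\qquad\|\mu_{\nu_s}-\mu^*\|^2\le\varepsilon.$$

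*Proof.* We have $N_\delta\le N_t\le\bar N$ for $t\ge1$, so every $(N_t,J)$ is admissible. Theorem 2 therefore supplies the hypothesis of Theorem 1. Part (i) follows from (a) and Lemma 1. Part (ii) follows from the first bound in (b), since $U\ge b$. Parts (iii) and (iv) follow from (a) and Markov's inequality, applied to the second bound in (b) and to the two bounds in (c). ∎

**Remark 1.** With the zeroth-order estimator, the bounds in (ii) and (iii) do not involve $d$, $\Delta$, $L$ or $\delta$. With the first-order estimator, $U$ grows linearly in $\bar NL$. One iteration evaluates $KJ$ samples. In the mean case $J$ can be taken of order $\bar N^2$, which depends on $d$ and $\delta$ but not on $\varepsilon$. Parts (ii) and (iii) also hold with $F_\infty$ in place of $F_t$ once $d\sigma_0\beta^{T/2}\le b$ (see Appendix A.4).

**Remark 2.** Here, as in [14], the gradient of the surrogate can be small merely because the surrogate is small. Part (iv) is the guarantee on distance, and its factor $1/F_{\min}$ can be exponential in $d$ and $\bar N$. An exponential dependence on $d$ is unavoidable in Lipschitz global optimization [11], and we do not claim a polynomial-time global method.

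The neighborhood in Corollary 1 disappears if the power keeps growing.

**Theorem 3.** Suppose Assumptions 2 and 3 hold. Run (4) with the zeroth-order estimator and with $S_0$ as in Theorem 1. Replace the power schedule and the block size by deterministic $\delta$-admissible pairs $(N_t,J_t)$ such that $N_t\to\infty$ and $N_t=o(\log t)$. Then $\mu_t\to w^*$ with probability at least $1-p$.

## 4 Sharpness of the Rates

### 4.1 Arbitrary Sample-Based Methods

**Theorem 4.** Fix $d,\delta,R$ and all schedule parameters other than $\Delta$. There is $c>0$ with the following property. For every $q\in(0,1]$, all sufficiently large $\Delta$ and every integer $n\ge1/q$, there are two problems with the same smooth fitness $f$ such that:

- Both satisfy the hypotheses of Corollary 1 with $J=1$, and $cq\le F_{\min}\le2q$.
- For any randomized estimator $\hat\mu$ that knows $f$ and sees $n$ samples of $\mathcal D$, one of the problems gives $\|\hat\mu-\mu^*\|^2\ge c/(qn)$ with probability at least $1/4$.
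- For the same problem, with probability at least $1/4$, either $\hat\mu\notin\mathcal B$ or $\|\nabla F_\infty(\hat\mu)\|^2\ge cq/n$.

Taking $q=1$ shows that the order $\varepsilon^{-1}$ in Corollary 1(iii) is optimal. Varying $q$ shows that the order $(F_{\min}\varepsilon)^{-1}$ in Corollary 1(iv) is optimal in both factors.

### 4.2 Predetermined Learning Rates

We return to the learning rates of [14]. Let $\gamma\in(0,1/2)$, and replace $\alpha_t$ in (4) by deterministic numbers with
$$a_1\le\alpha_t\,t^{1/2+\gamma}\le a_2,\qquad a_1,a_2>0.$$
The two constants absorb the rescaling caused by subtracting $M_f$. With $J=1$ and the first-order estimator, this is the Prog-PowerHP recursion.

**Theorem 5.** Under Assumptions 1–3, with $\Delta$ and $J$ as in Corollary 1,
$$\min_{T/2<t\le T}\mathbb E\big[\|\nabla F_t(\mu_{t-1})\|^2\,\mathbf 1\{\tau\ge t\}\big]\le C'\,T^{-\min\{1/2+\gamma,\;1-2\gamma\}},\tag{8}$$
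where $C'$ depends only on $a_1,a_2,b,\bar\sigma,R,U,Z$. The exponent cannot be increased for any $\gamma$, even for $d=J=K=1$ and the first-order estimator.

Under the bounded-iterate assumption of [14], we can choose $R$ so that the indicator equals one. Then (8) improves the exponent $1/2-\gamma$ of [14] for every $\gamma$, although $C'$ contains a factor $e^{O(R^2/b^2)}$. The best choice is $\gamma=1/6$, which gives complexity $\varepsilon^{-3/2}$. No learning rate in this family matches the self-normalized one. A similar balance at the learning rate $t^{-2/3}$ occurs in convex stochastic approximation [2].

## 5 Conclusion

At large power, the surrogate is strongly log-concave on a ball that contains the initial point, and its gradient noise scales with its value. A self-normalized learning rate uses both facts. It keeps the iterates in the ball with high probability and attains the optimal $\varepsilon^{-1}$ complexity, while block averaging directs the method to the maximizer of the mean fitness. Theorem 3 is qualitative, and the best rate of convergence to $w^*$ under an unbounded power schedule remains open.

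## Appendix

Put $\rho_t=\alpha_t/\sigma_t^2$, so that $\mu_t=\mu_{t-1}+\rho_tv_t$. We use three standard facts.

- **Ville's inequality.** A nonnegative supermartingale satisfies $\mathbb P(\sup_tM_t\ge a)\le\mathbb EM_0/a$.
- **Robbins–Siegmund theorem [12].** Let $V_t\ge0$ be adapted and let $A_t,B_t\ge0$ be predictable. Suppose $\mathbb E_tV_t\le V_{t-1}-A_t+B_t$ and $\sum B_t<\infty$ almost surely. Then, almost surely, $V_t$ converges and $\sum A_t<\infty$.
- **Conditional Borel–Cantelli lemma.** For adapted $\xi_t\in[0,1]$, the series $\sum\xi_t$ and $\sum\mathbb E_t\xi_t$ almost surely converge or diverge together.

### A.1 Proof of Lemma 1

We have $y^2\le e^y$ for $y\ge0$, and $\delta\le\sigma/2$. Splitting at $D=\delta/2$ and using (6) gives
$$\mathbb E_{\pi_\mu}D^2\le\delta^2/4+\delta^2/4\le\delta^2,\qquad\mathbb E_{\pi_\mu}e^{D/\sigma}\le e^{1/4}+1/16\le2.$$
Hence $m$ maps $\mathcal B$ into $B(w^*,\delta)\subset\mathcal B$. By (5), $0\preceq\nabla m\preceq I/4$ on $\mathcal B$. So $m$ is a contraction of $\mathcal B$ and has a unique fixed point $\mu^\circ$. By (5) again, fixed points of $m$ are exactly the stationary points. Finally, take
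$$A_\mu=I-\int_0^1\nabla m\big(\mu^\circ+u(\mu-\mu^\circ)\big)\,du.\qquad∎$$

### A.2 Proof of Lemma 2

Unbiasedness of $\hat F_t$ is the definition (2), and unbiasedness of the zeroth-order estimator is (5). The map $w\mapsto e^{N_t\bar f_w(X)}$ is $N_tL$-Lipschitz and hence differentiable almost everywhere. Dominated convergence then gives unbiasedness of the first-order estimator.

Let $z_k=\sigma_t^2g_k$. We claim that
$$\mathbb E_t\big[W_ke^{\|z_k\|/U}\big]\le3F_t(\mu_{t-1}).$$
For the first-order estimator this holds because $\|z_k\|\le U$. For the zeroth-order estimator, $\|z_k\|/U\le1/2+\|w_k-w^*\|/(2\sigma_t)$. Lemma 1 and Jensen's inequality then give the bound $\sqrt{2e}\,F_t(\mu_{t-1})$.

Since $W_k\le1$, convexity gives $\|v_t\|^n\le K^{-1}\sum_kW_k\|z_k\|^n$. The inequality $y^n\le n!\,e^y$ completes the proof. ∎

### A.3 Proof of Lemma 3

Let $(w,X)\sim\mathcal N(\mu,\sigma_t^2I_d)\otimes\mathcal D^J$, and omit the argument $\mu$ from $F_t,m_t,m_\infty$. Define
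$$\omega=\tfrac12(b^{-2}-\sigma_t^{-2})\le\sigma_0\beta^t/b^3,\qquad W=e^{N_t\bar f_w(X)},\qquad W'=e^{\bar N\bar f_w(X)-\omega\|w-\mu\|^2}.$$
Then $0\le W'\le W$. Weighting by $W'$ gives $w$ the density $\pi_\mu$ associated with $F_\infty$, so $\mathbb E[W'(w-m_\infty)]=0$. Consequently
$$F_t\,(m_t-m_\infty)=\mathbb E[(W-W')(w-m_\infty)].$$
By Lemma 1, $\mathbb E[W\|w-m_\infty\|^2]\le4\delta^2F_t\le b^2F_t$. The Cauchy–Schwarz inequality therefore gives
$$F_t\,\|m_t-m_\infty\|^2\le b^2\,\mathbb E[W-W'].$$

Put $y=e^{\bar N\bar f_w(X)}\in[0,1]$ and $\theta=N_t/\bar N$. Since $W=y^\theta\le\theta y+1-\theta$,
$$W-W'\le(y^\theta-y)+\omega y\|w-\mu\|^2\le1-\theta+\omega W\|w-\mu\|^2.$$
It remains to note that $1-\theta\le\sum_{s>t}\phi_s$ and $\mathbb E[W\|w-\mu\|^2]\le(R+\delta)^2\le4R^2$. ∎

### A.4 Proof of Theorem 1

In this proof, $F_t$ without an argument means $F_t(\mu_{t-1})\le1$. Let $Y_t=\|\mu_t-\mu^*\|^2$. All one-step estimates are made on the event $\{\tau\ge t\}$, which is determined by the first $t-1$ steps.

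**One-step inequalities.** At $\mu=\mu_{t-1}$, Lemma 1 and Young's inequality give
$$\langle\mu-\mu^*,m_t(\mu)-\mu\rangle\le-\tfrac34Y_{t-1}+\tfrac14Y_{t-1}+\|m_t(\mu)-m_\infty(\mu)\|^2.$$
Expanding $Y_t$ and using Lemmas 2 and 3, we obtain
$$\mathbb E_tY_t\le Y_{t-1}-\rho_tF_tY_{t-1}+2\rho_t\zeta_t+6\rho_t^2U^2F_t.\tag{9}$$
From (5) and Lemmas 1 and 3,
$$\|\nabla F_t(\mu_{t-1})\|\le b^{-2}\big(F_t\sqrt{Y_{t-1}}+\sqrt{\zeta_t}\big).\tag{10}$$

Next, let $\mathcal K$ be a fixed closed ball containing $m_t(\mathcal B)$. Let $P$ be the projection onto $\mathcal K$, and let $V(\mu)=\|\mu-P\mu\|^2$. The projection inequality gives $\langle\mu-P\mu,m_t(\mu)-\mu\rangle\le-V(\mu)$ for $\mu\in\mathcal B$. Since $V(\mu_t)\le\|\mu_t-P\mu_{t-1}\|^2$,
$$\mathbb E_tV(\mu_t)\le V(\mu_{t-1})-2\rho_tF_tV(\mu_{t-1})+6\rho_t^2U^2F_t.\tag{11}$$
Inequalities (9)–(11) hold for any predictable $\rho_t\ge0$. For the rest of the proof, $\rho_t=8/S_{t-1}$.

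**The iterates stay in $\mathcal B$.** Take $\mathcal K=B(w^*,R/2)$ and $\ell=\sqrt{R^2+V}$. The function $\ell$ is 1-Lipschitz, $\ell(\mu_0)=R$, and $\ell>1.1R$ outside $\mathcal B$. Set
$$\lambda=\frac{40\log(1/p)}R,\qquad\Lambda=2304\lambda^2U^2.$$
We have $\lambda\ge1/R$, and the choice of $S_0$ ensures that
$$\lambda\rho_tU\le\tfrac12,\qquad\frac{\Lambda}{2S_0}\le\log(1/p)\le S_0.$$

Let $\xi_t=\ell(\mu_t)-\ell(\mu_{t-1})$, so that $|\xi_t|\le\rho_t\|v_t\|$. Concavity of the square root and (11) give $\mathbb E_t\xi_t\le3\rho_t^2U^2F_t/R$. Expanding the exponential and using Lemma 2,
$$\mathbb E_te^{\lambda\xi_t}\le1+\frac{3\lambda\rho_t^2U^2F_t}R+3F_t\sum_{n\ge2}(\lambda\rho_tU)^n\le1+9\lambda^2\rho_t^2U^2F_t=1+\frac{\Lambda F_t}{4S_{t-1}^2}.$$

The growth of $S_t$ offsets this increase. Since $\hat F_t\le1\le S_{t-1}$,
$$\xi_t':=\frac1{S_{t-1}}-\frac1{S_t}\ge\frac{\hat F_t}{2S_{t-1}^2}.\tag{12}$$
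Because $\Lambda\le2S_0^2$ and $e^{-y}\le1-y/2$ on $[0,1]$, it follows that
$$\mathbb E_te^{-\Lambda\xi_t'}\le1-\frac{\Lambda F_t}{4S_{t-1}^2}.$$
The inequality $e^{(u+u')/2}\le(e^u+e^{u'})/2$ now shows that
$$M_t=\exp\Big(\frac\lambda2\big(\ell(\mu_t)-R\big)+\frac{\Lambda}{2S_t}\Big),$$
stopped at $\tau$, is a supermartingale. We have $M_0\le1/p$, and $M_\tau\ge e^{\lambda R/20}=p^{-2}$ on $\{\tau<\infty\}$. Ville's inequality gives $\mathbb P(\tau<\infty)\le p$.

**The iterates converge.** By Lemma 2 and (12),
$$\mathbb E\sum_t\rho_t^2F_t=\mathbb E\sum_t\rho_t^2\hat F_t\le128/S_0.\tag{13}$$
Also $\sum\rho_t\zeta_t\le8Z/S_0$. Apply the Robbins–Siegmund theorem to (9), stopped at $\tau$. Almost surely on $\{\tau=\infty\}$, $Y_t$ converges and $\sum\rho_tF_tY_{t-1}<\infty$. On this event $\rho_tF_t\ge8F_{\min}/(S_0+t)$, which is not summable. The limit is therefore zero, and (a) is proved.

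**A weighted inequality.** Let $r\in[1,2]$ and write $S=S_{t-1}$. We have
$$S_t^r\le S^r(1+3\hat F_t/S),\qquad\hat F_tY_t\le2\hat F_tY_{t-1}+2\rho_t^2\|v_t\|^2.$$
Combining these with (9) and Lemma 2 gives
$$\mathbb E_t[S_t^rY_t]\le S^rY_{t-1}-2S^{r-1}F_tY_{t-1}+16S^{r-1}\zeta_t+384(1+6/S)\,U^2S^{r-2}F_t.$$

Let $\nu\le\tau$ be a bounded stopping time with $S_\nu\le\bar s$, where $\bar s$ is deterministic. Since $S_t\le2S_{t-1}$,
$$\mathbb E\sum_{t\le\nu}S_{t-1}^{r-2}F_t=\mathbb E\sum_{t\le\nu}S_{t-1}^{r-2}(S_t-S_{t-1})\le2\int_{S_0}^{\bar s}u^{r-2}\,du.\tag{14}$$
Moreover $Y_0\le(R/2+\delta)^2\le R^2$, so $S_0Y_0\le CQ$. Summing over $t\le\nu$ yields
$$\mathbb E[S_\nu^rY_\nu]+2\,\mathbb E\sum_{t\le\nu}S_{t-1}^{r-1}F_tY_{t-1}\le CQ\,\bar s^{\,r-1}+CU^2\int_{S_0}^{\bar s}u^{r-2}\,du.\tag{15}$$
We will also use $U^2\le2Q$.

**Proof of (b).** Take $\nu=T\wedge\tau$ and $\bar s=S_0+T$. With $r=1$, (15) gives
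$$\mathbb E\sum_{t\le\nu}F_tY_{t-1}\le C\,[Q+U^2\log(1+T)].$$
By (10), $\|\nabla F_t(\mu_{t-1})\|^2\le2b^{-4}(F_tY_{t-1}+\zeta_t)$ for $t\le\tau$. For later $t$ we use $\|\nabla F_t\|\le1/b$. This holds everywhere, because for each unit vector $u$,
$$|\langle\nabla F_t(\mu),u\rangle|\le\sigma_t^{-2}\,\mathbb E_{w\sim\mathcal N(\mu,\sigma_t^2I_d)}|\langle w-\mu,u\rangle|\le1/\sigma_t.$$
Together with $\mathbb P(\tau<\infty)\le p$, this proves the first bound.

With $r=3/2$, (15) and (14) give
$$\mathbb E\sum_{t\le\nu}S_{t-1}^{1/2}F_tY_{t-1}\le CQ\sqrt{\bar s},\qquad\mathbb E\sum_{t\le\nu}S_{t-1}^{-1/2}F_t\le4\big(\sqrt{\bar s}-\sqrt{S_0}\big)\le\frac{4T}{\sqrt{\bar s}}.$$
By Cauchy–Schwarz, $\mathbb E\sum_{t\le\nu}F_t\sqrt{Y_{t-1}}\le C\sqrt{QT}$ and $\sum_{t\le T}\sqrt{\zeta_t}\le\sqrt{ZT}$. The second bound now follows from (10).

**Proof of (c).** Take $\nu=\nu_s\wedge\tau\wedge T$ and $\bar s=s+1$. Then
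$$F_{\min}\,\mathbb E\nu\le\mathbb E\sum_{t\le\nu}F_t=\mathbb ES_\nu-S_0\le s.$$
Letting $T\to\infty$ gives the first bound. In particular, $\nu_s<\infty$ almost surely on $\{\tau=\infty\}$. With $r=2$, (15) gives
$$s^2\,\mathbb E\big[Y_{\nu_s}\mathbf 1\{\nu_s\le\tau\wedge T\}\big]\le CQs.$$
Monotone convergence gives the second bound. ∎

To justify the last claim of Remark 1, compare the two Gaussian densities and use $G_{\bar N}\le G_{N_t}$. This gives $F_\infty(\mu)\le(\sigma_t/b)^dF_t(\mu)$, and the factor is at most $3$ when $d\sigma_0\beta^t\le b$. By Lemma 1, $\|\nabla F_\infty(\mu_{t-1})\|\le3b^{-2}F_t\sqrt{Y_{t-1}}$ for such $t\le\tau$. This bound can replace (10) above.

### A.5 Proof of Theorem 2

Translate so that $w^*=0$, and write $H^*=H(0)$. Since $H$ is $L$-Lipschitz, $\eta\le L\delta/2$.

**Bound near the maximizer.** We have $G_N(0)\ge c_*e^{N(H^*-\eta/4)}$. This follows from the definition of $c_*$ in the aligned case and from Jensen's inequality in the mean case. Let $r_0=\eta/(4L)\le\delta/8$. The Lipschitz condition gives
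$$G_N(w)\ge c_*e^{N(H^*-\eta/2)}\qquad\text{for }D\le r_0.\tag{16}$$

**Bound away from the maximizer.** We claim that
$$G_N(w)\le e^{N(H^*-3\eta/4)+D^2/(8\sigma^2)}\qquad\text{for }D\ge\delta/2.\tag{17}$$
In the aligned case this follows from $G_N\le e^{N\Psi}$.

In the mean case, $2N/J\le\theta_\delta$ gives $\mathbb Ee^{2N\bar f_0}\le e^{2N(H^*+\eta/4)}$. The variable $f_w(x)-f_0(x)$ lies in $[-LD,LD]$ and has mean at most $-\eta$. Hoeffding's lemma, applied to each of the $J$ samples, gives
$$\mathbb Ee^{2N(\bar f_w-\bar f_0)}\le e^{-2N\eta+2N^2L^2D^2/J}.$$
Now (17) follows from Cauchy–Schwarz and $J\ge8N^2L^2\sigma^2$.

**Comparison.** The density $\pi_\mu$ is proportional to
$$k(w)=G_N(w)\exp\big(-D^2/(2\sigma^2)+\langle w,\mu\rangle/\sigma^2\big).$$
For $\mu\in\mathcal B$, the inequality $\sigma\le R$ gives
$$\frac D\sigma+\frac{\langle w,\mu\rangle}{\sigma^2}\le\frac{2DR}{\sigma^2}\le\frac{D^2/4+4R^2}{\sigma^2}.$$
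Hence, by (17),
$$\int_{D\ge\delta/2}e^{D/\sigma}k(w)\,dw\le e^{N(H^*-3\eta/4)+4R^2/\sigma^2}(8\pi\sigma^2)^{d/2}.$$

The ball $B(0,r_0)$ contains a cube of volume $(2r_0/\sqrt d)^d$. By symmetry and Jensen's inequality, the average of $e^{\langle w,\mu\rangle/\sigma^2}$ over this ball is at least one. Thus (16) gives
$$\int k(w)\,dw\ge c_*e^{N(H^*-\eta/2)-1}(2r_0/\sqrt d)^d.$$
Since $R\ge b$ and $2\sqrt{8\pi}<11$, the ratio of the two integrals is at most
$$c_*^{-1}e^{-N\eta/4+5R^2/b^2}\big(11\sqrt d\,L\bar\sigma/\eta\big)^d.$$
For $N\ge N_\delta$ this is at most $\delta^2/(4\bar\sigma^2)$, which proves (6). ∎

### A.6 Proof of Theorem 3

By Theorem 2, every $F_t$ is $\delta$-localized, so Lemma 2 holds with $U=2R$. The proofs of (11), (13) and $\mathbb P(\tau<\infty)\le p$ use only Lemmas 1 and 2 at each step. They therefore remain valid.

On $\{\tau=\infty\}$, inequality (7) and $N_t=o(\log t)$ imply $\sum_tF_t(\mu_{t-1})=\infty$. By the conditional Borel–Cantelli lemma, $S_t\to\infty$ almost surely on this event. Hence
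$$\sum_t\hat F_t/S_{t-1}\ge\sum_t\log(S_t/S_{t-1})=\infty.$$
A second application of the lemma gives $\sum_t\rho_tF_t(\mu_{t-1})=\infty$.

Fix $\delta'\in(0,\delta]$. The pair $(N_t,J_t)$ is $\delta'$-admissible for all large $t$, because $N_t\to\infty$ and, in the mean case, $J_t/N_t\to\infty$. So (11) holds with $\mathcal K=B(w^*,\delta')$ from some deterministic time on. By (13) and the Robbins–Siegmund theorem, $\operatorname{dist}(\mu_t,\mathcal K)\to0$ almost surely on $\{\tau=\infty\}$. Let $\delta'\to0$ along a sequence. ∎

### A.7 Proof of Theorem 4

We use Le Cam's two-point method.

**The two problems.** Let $h(u)=\sqrt{1+u^2}-1$, and let $A$ be the closed ball with center $(\delta/8,0,\dots,0)$ and radius $\delta/8$. For $x\in\{-1,0,1\}$, define
$$f_w(\pm1)=-\frac{h(\|w\|)}{\bar N}-h\big(\operatorname{dist}(\pm w,A)\big),\qquad f_w(0)=\frac{f_w(1)+f_w(-1)}2+\frac{\log q}{\bar N}.$$
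For $|\theta|\le1/2$, let $\mathcal D_\theta$ give mass $q(1\pm\theta)/2$ to $\pm1$ and mass $1-q$ to $0$.

For $\bar N\ge1$, the three functions are nonpositive and 2-Lipschitz. Their gradients are Lipschitz, since $\operatorname{dist}(\cdot,A)^2$ has a Lipschitz gradient. Each is maximized at $0$ and loses at least $h(r)/\bar N$ at distance $r$. Hence both cases of Assumption 3 hold with $w^*=0$.

In the aligned case, $\eta\ge h(\delta/4)$ and $c_*\ge q$. So $N_\delta$ is bounded independently of $\Delta$ and $\theta$, and Corollary 1 applies with $J=1$ for all large $\Delta$.

**Their stationary points.** Below, $c_1,c_2,c_3>0$ depend only on the fixed parameters. For $w\in\pm A$ we have $e^{N_tf_w(\pm1)}\ge e^{-h(\delta)}$. Integrating over these balls gives $F_t\ge c_1q$ on $\mathcal B$ for $1\le t\le\infty$.

Let $F^+(\mu)=\mathbb E_{w\sim\mathcal N(\mu,b^2I_d)}e^{\bar Nf_w(1)}$. Then
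$$F_\infty(\mu)=q\Big[\tfrac{1+\theta}2F^+(\mu)+\tfrac{1-\theta}2F^+(-\mu)+(1-q)F^0(\mu)\Big],$$
where $F^0$ is even, does not depend on $\theta$, and takes values in $[0,1]$. In particular $F_{\min}\le F_\infty(0)\le2q$, and $\partial_1F_\infty(0)=q\theta\,\partial_1F^+(0)$. By dominated convergence, as $\Delta\to\infty$,
$$\partial_1F^+(0)\to b^{-2}\,\mathbb E_{w\sim\mathcal N(0,b^2I_d)}\big[w_1e^{-h(\|w\|)}\mathbf 1_A(w)\big]>0.$$
Write $\mu^*_\theta$ for the stationary point under $\mathcal D_\theta$. Lemma 1 gives $\|\nabla F_\infty(0)\|\le2q\|\mu_\theta^*\|/b^2$. Hence $\|\mu^*_\theta\|\ge c_2|\theta|$ for large $\Delta$. By symmetry, $\mu^*_{-\theta}=-\mu^*_\theta$.

**Testing.** Take $\theta=(8qn)^{-1/2}\le1/2$. Then
$$\mathrm{KL}(\mathcal D_\theta^n\,\|\,\mathcal D_{-\theta}^n)=nq\theta\log\frac{1+\theta}{1-\theta}\le4nq\theta^2=\tfrac12.$$
By Pinsker's inequality, the total variation distance is at most $1/2$. The open balls of radius $c_2\theta$ around $\pm\mu_\theta^*$ are disjoint. So, under one of the two laws, $\hat\mu$ misses the correct ball with probability at least $1/4$.

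On that event, $\|\hat\mu-\mu^*\|^2\ge c_2^2/(8qn)$. If also $\hat\mu\in\mathcal B$, then Lemma 1 gives
$$\|\nabla F_\infty(\hat\mu)\|^2\ge\Big(\frac{3c_1q\,c_2\theta}{4b^2}\Big)^2=\frac{c_3q}n.\qquad∎$$

### A.8 Proof of Theorem 5

Write $\kappa=1/2+\gamma$, so that $a_1\bar\sigma^{-2}t^{-\kappa}\le\rho_t\le a_2b^{-2}t^{-\kappa}$.

**Upper bound.** By (5) and Lemma 1, $\|\nabla\log F_t\|\le2R/b^2$ on $\mathcal B$. With $\psi_t=\min_{\mathcal B}F_t\le1$ and $\Gamma=e^{4R^2/b^2}$, we thus have $\psi_t\le F_t\le\Gamma\psi_t$ on $\mathcal B$.

Let $u_t=\mathbb E[Y_t\mathbf 1\{\tau>t\}]\le4R^2$. Inequality (9) gives
$$u_t\le u_{t-1}-\rho_t\psi_t\big(u_{t-1}-6\Gamma U^2\rho_t\big)+2\rho_t\zeta_t.\tag{18}$$
Since $\zeta_t$ is nonincreasing, $\zeta_t\le Z/t$. Then (10) gives
$$\mathbb E\big[\|\nabla F_t(\mu_{t-1})\|^2\mathbf 1\{\tau\ge t\}\big]\le2b^{-4}\big(\Gamma^2\psi_t^2u_{t-1}+Z/t\big).\tag{19}$$

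If $u_{t-1}\le12\Gamma U^2\rho_t$ for some $t\in(T/2,T]$, then (19) is $O(T^{-\kappa})$ at that $t$. Otherwise, (18) and concavity of the square root give, for every $t\in(T/2,T]$,
$$\sqrt{u_t}\le\sqrt{u_{t-1}}-\tfrac14\rho_t\psi_t\sqrt{u_{t-1}}+\sqrt{\rho_t}\,\zeta_t/U.$$
Summing yields
$$\sum_{T/2<t\le T}\rho_t\psi_t\sqrt{u_{t-1}}\le8R+\frac{4\sqrt{a_2}\,Z}{bU}.$$
Over the same range, $\sum\rho_t\ge a_1T^{1-\kappa}/(2\bar\sigma^2)$. So some $t$ has $\psi_t^2u_{t-1}=O(T^{-2(1-\kappa)})$. As $2(1-\kappa)=1-2\gamma$, (19) proves (8).

**Lower bound.** Let $d=J=K=1$ and $\mu_0=R/2$, and use the first-order estimator. Consider the deterministic objectives
$$f_w=1-\sqrt{1+w^2}-a,\qquad a\ge0.$$
The quantities $L$, $\eta$ and $N_\delta$ do not depend on $a$. We may therefore fix one admissible schedule, and hence one constant $C'$, for the whole family. Choose $a_2$ so small that $U^2\sum_t\rho_t^2\le R^2/32$. The constants below do not depend on $a$, $t$ or $T$.

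Every surrogate is even, so its stationary point in $\mathcal B$ is $0$. The shift by $a$ multiplies $F_t$ by $e^{-aN_t}$. Lemma 1 and (7), applied with $a=0$, therefore give
$$|F_t'(\mu)|\ge c\,e^{-a\bar N}|\mu|\qquad\text{for }\mu\in\mathcal B.\tag{20}$$
Also, $|v_t|\le Ue^{-aN_t}$ surely.

*The exponent $1-2\gamma$.* Choose $a$ by $e^{-a\bar N}=\epsilon T^{\kappa-1}$, where $\epsilon>0$ is a small constant. Assumption 1 implies $\bar N-N_t=O(1/t)$, so $e^{-aN_t}=O(e^{-a\bar N})$ for $t\ge a$. Consequently
$$\sum_{t\le T}\rho_t|v_t|\le O(ae^{-aN_1})+O(\epsilon)\le R/4$$
for small $\epsilon$ and large $T$. All iterates up to time $T$ then lie in $[R/4,3R/4]$. By (20), the left side of (8) is $\Omega(T^{-2(1-\kappa)})$.

*The exponent $1/2+\gamma$.* Take $a=0$. On $\{\tau\ge t\}$, Lemma 1 gives $-\mu_{t-1}^2\le\mu_{t-1}\mathbb E_tv_t\le0$. Moreover $c'\le\mathbb E_tv_t^2\le U^2$ for some $c'>0$. The lower bound holds because this second moment is a positive continuous function of $(\mu,N,\sigma)$ on a compact set.

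It follows that $\mu_{t\wedge\tau}^2+U^2\sum_{s>t}\rho_s^2$ is a nonnegative supermartingale with initial value at most $9R^2/32$. By Ville's inequality, $\sup_t|\mu_t|\le3R/4$ with probability at least $1/2$.

For large $t$, let $n=\lfloor\epsilon t^\kappa\rfloor$, with the constant $\epsilon$ so small that $U\sum_{t-n<s\le t}\rho_s\le R/4$. The event $E=\{\max_{s\le t-n}|\mu_s|\le3R/4\}$ has probability at least $1/2$, and it implies $\tau>t$. For $t-n<s\le t$,
$$\mathbb E[\mu_s^2\mathbf 1_E]\ge(1-2\rho_s)\,\mathbb E[\mu_{s-1}^2\mathbf 1_E]+c'\rho_s^2/2.$$
The product of the factors $1-2\rho_s$ over this range is at least $1-R/(2U)\ge3/4$. Therefore
$$\mathbb E[\mu_t^2\mathbf 1\{\tau>t\}]=\Omega(nt^{-2\kappa})=\Omega(t^{-\kappa}).$$
By (20), the left side of (8) is $\Omega(T^{-\kappa})$. The two choices of $a$ together show that the exponent in (8) is exact. ∎
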